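# Sharp Reestimation of Finite Growth Models and Their Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite growth model (FGM) sums the weights of the source-sink paths in a parameterized directed acyclic graph. Ristad and Yianilos showed that its value rises whenever progress is made in certain independent subproblems. We replace the inequality behind their theorem by a sharp two-sided one, whose exponents measure how quickly a random path forgets its past. The lower side strengthens the Baum-Welch inequality. The upper side extends the theorem to quotients of FGMs, such as conditional likelihoods, with a mixing time in the place where iterative scaling has the length of the observation.

Both sets of exponents are exact for two-state chains. The upper exponent is computable in polynomial time, and for every FGM it is within a doubly logarithmic factor of the best exponent valid for all reweightings of its cuts. The reestimation theorem also extends to completely positive edge weights, and so to hidden quantum Markov models.

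**Keywords:** *Expectation Maximization (EM), Baum-Welch Reestimation, Hidden Markov Model (HMM), Conditional Random Field, Iterative Scaling, Hölder Inequality, Birkhoff Contraction Coefficient.*

## 1 Introduction

Hidden Markov models, stochastic grammars and transducers are usually trained by the Baum-Welch and EM algorithms [2, 9]. Ristad and Yianilos [20] isolated the reason these work. Their theorem 1 says that one forward-backward pass over an FGM produces a subproblem for each parameter set, and that progress in these subproblems improves the whole model.

That theorem rests on Jensen's inequality, which ignores the shape of the graph and bounds the new value only from below. It therefore says nothing about a quotient $F/G$ of FGMs, which is the form taken by conditional likelihoods and globally normalized models. This paper:

1. proves a stronger lower bound, which certifies a larger gain and accepts more candidate parameters;
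2. proves a matching upper bound, and with it a reestimation theorem for $F/G$ whose case $G=1$ contains theorem 1 of [20];
3. shows that the exponents in both bounds are best possible, and that the upper one is nearly best for each individual model;
4. extends reestimation to matrix-valued models; and
5. derives step sizes for discriminative training that do not shrink as the observations grow longer.

Quotients have been treated before. Iterative scaling [7, 8], its form for conditional random fields [17], and its extension to hidden variables by Heigold, Ney and Schlüter [15] all yield independent subproblems. Their exponent is the number $L$ of factors along a path, and their steps are of order $1/L$. The extended Baum-Welch method [14] is monotone for a sufficiently large smoothing constant, which in practice is set heuristically [21]. The quadratic bounds of [16] are another approach, but they couple the parameters.

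The idea here is simple to state. Draw a path with probability proportional to its current weight, and let $X_1,\dots,X_L$ be the edges by which it crosses successive cuts. A change of parameters multiplies the FGM's value by $\mathbb E\prod_t f_t(X_t)$, where $f_t$ is a ratio of new to old weights. Write $\|f_t\|_p=(\mathbb E f_t(X_t)^p)^{1/p}$. In the simplest case we prove

$$\prod_t\|f_t\|_{1/\kappa}\;\le\;\mathbb E\prod_t f_t(X_t)\;\le\;\prod_t\|f_t\|_{\kappa},$$

where $\kappa^2$ is the largest cross ratio of the transition matrix. Baum-Welch is the left inequality with the weaker exponent $0$, and iterative scaling is the right one with exponent $L$. For the proof we examine extremal $f_t$. Optimality bounds the oscillation of each by the oscillations of the others, and mixing then forces them all to be constant.

The mathematics has several antecedents. Gautier, Hein and Tudisco [12] use Birkhoff's contraction theorem to obtain hypercontractive estimates, which is essentially the two-variable case of lemma 1 below. The multilinear theory of [13] uses coefficients that are maximized over all reweightings of the remaining variables. Ours belong to the current distribution alone, and theorem 3 depends on this. Length-free upper bounds on such products also occur in the theories of hypermixing [10] and entropic independence [1]. Our matrix conditions are modeled on those of Chen, Dafnis and Paouris [6] for Gaussian vectors. For two symmetric bits, lemma 2 is Borell's reverse inequality [4].

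Section 2 proves the main theorem and section 3 shows that its exponents are optimal. Section 4 treats matrix-valued weights, and section 5 returns to existing algorithms. The quantitative gains require some forgetting. A graph without any receives the classical exponent $L$, and theorem 3 shows that little better is then possible in general. We make no claim about convergence of the parameters.

## 2 Two-Sided Reestimation

We use a reduced form of the definition in [20]. The observation is fixed and suppressed, recursive models are expanded in line, and an edge carrying both a choice and an observation weight is split into two.

**Definition 1** *An FGM $F$ is a finite directed acyclic graph with one source and one sink, together with independent parameter sets $\Phi=(\Phi_i)$. Each edge $e$ has a weight $w_e\ge0$. The weight of a* fixed *edge is constant, and that of a* variable *edge depends on one set $\Phi_{i(e)}$. The value is $F(\Phi)=\sum_\omega\prod_{e\in\omega}w_e$, where $\omega$ ranges over source-sink paths.*

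Fix current parameters with $F(\Phi)>0$ and draw a path with probability proportional to its weight. The probability $\gamma_e$ that it uses $e$ is computed by the forward-backward algorithm. Call $e$ *live* if $\gamma_e>0$. For candidate parameters $\Phi'$ and live $e$, put $r_e=w_e(\Phi')/w_e(\Phi)$. Sums over $e$ range over live variable edges, and $\log0=-\infty$.

Within the live edges, let $d(v)$ be the largest number of variable edges on a path from the source to $v$, and let $L=d(\text{sink})$. For $1\le t\le L$, every live path contains exactly one edge $(u,v)$ with $d(u)<t\le d(v)$. These edges form the $t$th *cut*, and $X_t$ denotes the one on the random path. Given that the path uses an edge, its earlier and later parts are independent. So $X_1,\dots,X_L$ is a Markov chain.

The *level* of a variable edge $e=(u,v)$ is $t(e)=d(v)$, and $e$ lies in cut $t(e)$. On cut $t$ define $f_t(e)=r_e$ if $e$ is variable and of level $t$, and $f_t(e)=1$ otherwise. Then

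$$\frac{F(\Phi')}{F(\Phi)}\ \ge\ \mathbb E\prod_{t=1}^L f_t(X_t).\tag{1}$$

Equality holds if every weight that vanishes at $\Phi$ also vanishes at $\Phi'$. We then call $\Phi'$ *admissible* for $F$. This restricts each $\Phi_i'$ separately, and is no restriction when the current weights are positive.

**Definition 2** *Let $U,V$ be finite random variables with joint probability matrix $J$, omitting values of $U$ or $V$ that have probability zero. If $J$ has a zero entry, set $\tau(U,V)=1$. Otherwise set*

$$\tau(U,V)=\frac{\kappa-1}{\kappa+1},\qquad \kappa^2=\max_{u,u',v,v'}\frac{J(u,v)J(u',v')}{J(u,v')J(u',v)}.$$

*The* memory matrix *of a sequence $X_1,\dots,X_L$ is the symmetric matrix $C$ with unit diagonal and $C_{st}=\tau(X_{\le s},X_{\ge t})$ for $s<t$.*

For a positive function let $\operatorname{osc}g=\log(\max g/\min g)$. The Birkhoff-Hopf theorem ([3]; see [12, theorems 3.1 and 3.2]) states that $\tau(U,V)$ is the least constant for which

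$$\operatorname{osc}\frac{\mathbb E[g\mid V]}{\mathbb E[h\mid V]}\le\tau(U,V)\,\operatorname{osc}\frac gh\tag{2}$$

holds for all positive functions $g,h$ of $U$.

Rescaling or repeating rows and columns of $J$ does not change $\tau$. So for a Markov chain $C_{st}=\tau(X_s,X_t)$. By the minimality in (2), such a chain also has $C_{su}\le C_{st}C_{tu}$ for $s<t<u$.

We write $A\succeq B$ when $A-B$ is positive semidefinite, and $A\succ B$ when it is definite. Our first lemma does not need the Markov property.

**Lemma 1** *Let $X_1,\dots,X_L$ be any finite random variables with memory matrix $C$. If $\operatorname{diag}(p)\succeq C$, then for all nonnegative $f_t$,*

$$\mathbb E\prod_t f_t(X_t)\le\prod_t\|f_t\|_{p_t}.$$

**proof:** For positive $f_1,\dots,f_L$ let $g_t=\mathbb E[\prod_{s\ne t}f_s\mid X_t]$ and $z_t=\operatorname{osc}f_t$. We first show that

$$\operatorname{osc}g_t\le\sum_{s\ne t}C_{st}z_s.\tag{3}$$

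Put $A_s=f_1\cdots f_s$ and $B_u=f_u\cdots f_L$, with empty products equal to one. Telescoping gives

$$g_t=\prod_{u>t}\frac{\mathbb E[B_u\mid X_t]}{\mathbb E[B_{u+1}\mid X_t]}\ \prod_{s<t}\frac{\mathbb E[A_sB_{t+1}\mid X_t]}{\mathbb E[A_{s-1}B_{t+1}\mid X_t]}.$$

The factor indexed by $s<t$ equals $\mathbb E[HW\mid X_t]/\mathbb E[W\mid X_t]$, where

$$H=\frac{\mathbb E[A_s\mid X_{\ge t}]}{\mathbb E[A_{s-1}\mid X_{\ge t}]},\qquad W=B_{t+1}\,\mathbb E[A_{s-1}\mid X_{\ge t}].$$

Each of its values is a weighted average of values of $H$. Its oscillation is therefore at most $\operatorname{osc}H$, which is at most $C_{st}z_s$ by (2). The factor indexed by $u>t$ is handled in the same way, with $W=\mathbb E[B_{u+1}\mid X_{\le t}]$ and $H=\mathbb E[B_u\mid X_{\le t}]/W$. Oscillation is subadditive on products, so (3) follows.

By continuity we may assume that $\operatorname{diag}(p)\succ C$ and that the $f_t$ are positive. By scaling we may assume that their values lie in some interval $[1,M]$. Choose $f$ to maximize

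$$\Delta(f)=\log\mathbb E\prod_tf_t-\sum_t\log\|f_t\|_{p_t}$$

over this compact box. The derivative of $\Delta$ with respect to $f_t(x)$ has the sign of $g_t(x)-c_tf_t(x)^{p_t-1}$, where $c_t>0$ does not depend on $x$.

If $f_t$ is not constant, its largest value can be lowered within the box, so the derivative there is nonnegative. Likewise the derivative at its smallest value is nonpositive. Comparing the two gives $(p_t-1)z_t\le\operatorname{osc}g_t$, which is also true when $f_t$ is constant. By (3), $p_tz_t\le(Cz)_t$. Multiplying by $z_t\ge0$ and summing gives $z^{\mathsf T}(\operatorname{diag}(p)-C)z\le0$. Hence $z=0$, every $f_t$ is constant, and the maximum of $\Delta$ is zero. $\square$

The opposite inequality uses the forward and backward messages separately.

**Lemma 2** *Let $Y_1,\dots,Y_n$ be a finite Markov chain with $\sigma_b=\tau(Y_b,Y_{b+1})<1$. Let $S$ be the symmetric matrix with unit diagonal and $S_{ab}=\sigma_a\cdots\sigma_{b-1}$ for $a<b$. If $q_b>0$ and $\operatorname{diag}(q)\preceq S$, then for all nonnegative $h_b$,*

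$$\mathbb E\prod_b h_b(Y_b)\ge\prod_b\|h_b\|_{q_b}.$$

*If every $\sigma_b\le\sigma<1$, one may take $q_b=(1-\sigma)/(1+\sigma)$.*

**proof:** The matrix $S$ is the covariance of the Gaussian sequence $\xi_{b+1}=\sigma_b\xi_b+\sqrt{1-\sigma_b^2}\,\zeta_b$, where $\xi_1$ and the $\zeta_b$ are independent standard normals. Reading off its density,

$$y^{\mathsf T}S^{-1}y=y_1^2+\sum_{b<n}\frac{(y_{b+1}-\sigma_by_b)^2}{1-\sigma_b^2}=\sum_by_b^2+\sum_{b<n}\frac{\sigma_b^2(y_b^2+y_{b+1}^2)-2\sigma_by_by_{b+1}}{1-\sigma_b^2}.\tag{4}$$

Each fraction on the right is at most $\frac{\sigma}{1-\sigma}(y_b^2+y_{b+1}^2)$. Thus $S^{-1}\preceq\frac{1+\sigma}{1-\sigma}I$, which justifies the lemma's last sentence.

Shrinking $q$ slightly, we may assume $\operatorname{diag}(q)\prec S$, and so $q_b<1$. Minimize $\mathbb E\prod h_b$ over the compact set where $h_b\ge0$ and $\mathbb Eh_b^{q_b}=1$. At a minimizer put

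$$u_b=\mathbb E[h_1\cdots h_{b-1}\mid Y_b],\qquad v_b=\mathbb E[h_{b+1}\cdots h_n\mid Y_b].$$

These are positive, since $\sigma_b<1$ gives every sequence of values positive probability.

As a function of $k=h_b^{q_b}$, the objective is $\mathbb E[u_bv_bk^{1/q_b}]$ and the constraint is $\mathbb Ek=1$. The objective's partial derivative vanishes at a zero coordinate of $k$ and is positive at a positive one. Moving mass to a zero coordinate would therefore lower the objective, so $k>0$. The Lagrange condition now says that

$$u_bv_bh_b\ \text{ is a constant multiple of }\ h_b^{q_b}.\tag{5}$$

Let $z_b=q_b\operatorname{osc}h_b$, $U_b=\operatorname{osc}u_{b+1}$ and $V_b=\operatorname{osc}v_b$, so that $U_0=V_n=0$. The Markov property gives $u_{b+1}=\mathbb E[h_bu_b\mid Y_{b+1}]$ and $v_b=\mathbb E[h_{b+1}v_{b+1}\mid Y_b]$. By (2) and (5),

$$U_b\le\sigma_b(z_b+V_b),\qquad V_b\le\sigma_b(z_{b+1}+U_b).$$

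Substituting each into the other,

$$U_b\le\frac{\sigma_bz_b+\sigma_b^2z_{b+1}}{1-\sigma_b^2},\qquad V_b\le\frac{\sigma_bz_{b+1}+\sigma_b^2z_b}{1-\sigma_b^2}.$$

Condition (5) also gives $(1/q_b-1)z_b=\operatorname{osc}(u_bv_b)\le U_{b-1}+V_b$. Multiply this by $z_b$, sum over $b$, and compare with (4) at $y_b=(-1)^bz_b$. The result is

$$\sum_by_b^2/q_b\le y^{\mathsf T}S^{-1}y.$$

Since $\operatorname{diag}(1/q)\succ S^{-1}$, we have $y=0$. So every $h_b$ equals one and the minimum is one. $\square$

We return to an FGM and its memory matrix $C$. Numbers $p_t$ with $\operatorname{diag}(p)\succeq C$ are its *upper exponents*, and we write $p_e$ for $p_{t(e)}$.

For the lower side, split $1,\dots,L$ into consecutive segments in any way such that $C_{t,t+1}<1$ at each boundary. Let $Y_b$ list the $X_t$ in segment $b$, and let $h_b$ be the product of the corresponding $f_t$. The $Y_b$ form a chain to which lemma 2 applies. Numbers $q_b$ satisfying its condition are *lower exponents*.

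**Definition 3** *Let $F$ and $G$ be FGMs with common parameters, with $F(\Phi)>0$ and $G$ everywhere positive. Choose upper exponents for $G$ at $\Phi$, and put*

$$Q_i(\Phi_i')=\sum_{e\in F:\ i(e)=i}\gamma_e^F\log r_e\ -\sum_{e\in G:\ i(e)=i}\gamma_e^G\,\frac{r_e^{p_e}-1}{p_e}.$$

*A* reestimate *for $R=F/G$ is any $\overline\Phi$, admissible for $G$, such that $Q_i(\overline\Phi_i)\ge Q_i(\Phi_i)=0$ for every $i$.*

**Theorem 1**

1. *Let $F$ be an FGM with $F(\Phi)>0$, lower exponents $q_b$ and upper exponents $p_t$. Every $\Phi'$ satisfies*
$$\log\frac{F(\Phi')}{F(\Phi)}\ \ge\ \sum_b\log\|h_b\|_{q_b}\ \ge\ \sum_e\gamma_e\log r_e,\tag{6}$$
*and every admissible $\Phi'$ satisfies*
$$\log\frac{F(\Phi')}{F(\Phi)}\ \le\ \sum_t\log\|f_t\|_{p_t}\ \le\ \sum_e\gamma_e\frac{r_e^{p_e}-1}{p_e}.\tag{7}$$

2. *Every reestimate for $R=F/G$ satisfies*
$$\log\frac{R(\overline\Phi)}{R(\Phi)}\ \ge\ \sum_iQ_i(\overline\Phi_i)+\eta,$$
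*where $\eta\ge0$ is the gap between the last two members of (6) at $\overline\Phi$. This gap is positive unless every $h_b$ is constant. In particular $R(\overline\Phi)\ge R(\Phi)$, and the inequality is strict if some $Q_i$ has increased.*

**proof:** The first inequality in (6) follows from (1) and lemma 2. The second is Jensen's inequality $\log\|h_b\|_{q_b}\ge\mathbb E\log h_b$, which is strict for positive nonconstant $h_b$.

The first inequality in (7) follows from equality in (1) and lemma 1. The second follows by applying $\log y\le y-1$ to

$$y=\mathbb Ef_t^{p_t}=1+\sum_{e:\,t(e)=t}\gamma_e(r_e^{p_t}-1).$$

For part 2, the conditions $Q_i\ge0$ force $r_e>0$ on the live edges of $F$, so $\eta$ is well defined. Subtract (7) for $G$ from (6) for $F$ and collect the terms by parameter set. $\square$

When $G=1$, the $Q_i$ differ from the subproblems of [20] only by constants. Discarding $\eta$ then gives theorem 1 of that paper.

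Upper exponents are easy to find. The row sums $p_t=\sum_sC_{st}$ qualify by diagonal dominance, and they never exceed $L$. Let $\alpha,\beta$ be the forward and backward variables. For $s<t$, distinct edges $e=(u,v)$ and $e'=(u',v')$ of cuts $s$ and $t$ occur together with probability

$$\alpha_u\,w_e\,W(v,u')\,w_{e'}\,\beta_{v'}/F(\Phi),$$

where $W(v,u')$ is the total weight of the paths from $v$ to $u'$. If $e=e'$ the probability is $\gamma_e$. So $C$ is obtained with a number of arithmetic operations and square roots that is polynomial in the size of the graph.

Often much less computation is needed. If $C_{t,t+m}\le\sigma<1$ for all $t$, then submultiplicativity bounds every row sum by

$$1+2\sum_{k\ge1}\sigma^{\lfloor k/m\rfloor}=\frac{2m}{1-\sigma}-1,\tag{8}$$

whatever the value of $L$.

## 3 Optimality of the Exponents

We first show that neither matrix condition can be relaxed.

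**Theorem 2** *For all $\sigma_1,\dots,\sigma_{L-1}\in[0,1)$ there is an FGM, with one level per segment and $C_{t,t+1}=\sigma_t$, for which the following hold for positive $p$ and $q$.*

1. *The first inequality of (6) holds for all $\Phi'$ only if $\operatorname{diag}(q)\preceq S$.*
2. *Either bound in (7) holds for all $\Phi'$ only if $\operatorname{diag}(p)\succeq C$.*
3. *If $\operatorname{diag}(p)\not\succeq C$, then with this FGM as denominator, strict progress in the subproblems can strictly decrease a quotient.*

**proof:** Take the trellis of a chain $X_t=\pm1$ with uniform start and fixed flip probabilities $(1-\sigma_t)/2$. Give state $x$ at time $t$ the variable weight $e^{\theta_tx}$, with $|\theta_t|\le1$, and let the current parameters be $\theta=0$.

A symmetric pair of bits with correlation $\rho\ge0$ has $\tau=\rho$. So $C=S$ is the covariance matrix of the chain. By symmetry,

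$$\log F(\theta)=\tfrac12\theta^{\mathsf T}C\theta+O(|\theta|^4),\qquad \log\|f_t\|_p=\frac{\log\cosh p\theta_t}{p}=\tfrac12p\,\theta_t^2+O(\theta_t^4).$$

The contribution $(\cosh p\theta_t-1)/p$ of level $t$ to the last member of (7) has the same expansion. Comparing quadratic terms proves parts 1 and 2.

For part 3 choose $a$ with $c=a^{\mathsf T}Ca>c'=\sum_tp_ta_t^2$. Tie the parameters by $\theta=ua$, and take as numerator a single edge of weight $e^{\varepsilon u}$. Then

$$Q(u)=\varepsilon u-c'u^2/2+O(u^4),\qquad \log R(u)=\varepsilon u-cu^2/2+O(u^4).$$

At $u=4\varepsilon/(c+c')$ with $\varepsilon>0$ small, $Q(u)>0$ while $R(u)<1=R(0)$. $\square$

The requirement $\sigma_b<1$ in lemma 2 is also necessary. If it fails, two values of $Y_b$ and $Y_{b+1}$ are incompatible, and their indicator functions violate the inequality for all positive exponents.

Theorem 2 concerns the worst case. The next result compares our upper exponent with the best one for an arbitrary given model. Let $p^*$ be the least $p\ge1$ such that $\mathbb E\prod f_t\le\prod\|f_t\|_p$ for all nonnegative functions on the cuts. By rescaling the $f_t$, it is also the least $p$ for which the separable bound $\log\mathbb E\prod f_t\le\sum_t(\mathbb Ef_t^p-1)/p$ always holds. A particular parameterization may of course realize only some of these functions.

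**Theorem 3** *Let $F$ be any FGM with $F(\Phi)>0$ and $L\ge1$, and let $\delta$ be the smallest positive $\gamma_e$. Then*

$$p^*\ \le\ \max_t\sum_sC_{st}\ \le\ 8p^*\left(2+\log_2\log_2\frac2\delta\right).$$

The proof uses the duality between product inequalities and entropy [5], and the passage from hypercontractivity to uniform mixing familiar from [11]. We derive what is needed from both.

**proof:** The left inequality is lemma 1. For the right one write $p=p^*$ and let $\mu$ be the law of the chain. For a law $\nu\ll\mu$, let $D$ be its relative entropy with respect to $\mu$, and let subscripts denote the relative entropies of marginals.

The functions $f_t=(\nu_t/\mu_t)^{1/p}$ have $\|f_t\|_p=1$. Jensen's inequality gives $0\ge\log\mathbb E_\mu\prod f_t\ge\mathbb E_\nu\log\prod f_t-D$, that is,

$$\sum_tD_t\le pD.\tag{9}$$

For $s<u<t$, the Markov property of $\mu$ gives

$$D\ \ge\ D_{sut}=D_{su}+D_{ut}-D_u+I_\nu(X_s;X_t\mid X_u)\ \ge\ D_s+D_t-D_u.$$

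The outer inequality also holds for $u=s$ and $u=t$. Let $m=\lfloor2p\rfloor$ and $t=s+m$. There are more than $2p$ indices $u$ in $[s,t]$, so by (9) one of them has $D_u\le D/2$. Hence $D_s+D_t\le\frac32D$ for every $\nu$.

Given positive $f$ and $g$, take $\nu$ proportional to $\mu\,f(X_s)g(X_t)$. Then

$$\log\mathbb E_\mu fg=\mathbb E_\nu\log fg-D\le\left(\mathbb E_\nu\log f-\tfrac23D_s\right)+\left(\mathbb E_\nu\log g-\tfrac23D_t\right).$$

By Jensen's inequality this is at most $\log\|f\|_{3/2}+\log\|g\|_{3/2}$. So every conditional expectation operator $T$ across $m$ levels, in either direction, satisfies $\|Tf\|_3\le\|f\|_{3/2}$. We draw two consequences.

1. For $f$ of mean zero, apply this bound to $1+\varepsilon f$ and expand to second order. This gives $\|Tf\|_2\le\frac12\|f\|_2$.
2. For $a\ge2$ put $k=2a/3$. Since $|Tf|^k\le T|f|^k$, applying the bound to $|f|^k$ gives $\|Tf\|_{2a}\le\|f\|_a$.

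Let $j=\lfloor\log_2\log_2(2/\delta)\rfloor$ and $a=2^{j+1}$. On any cut, $\|g\|_\infty\le\delta^{-1/a}\|g\|_a\le2\|g\|_a$. By the second consequence, conditional expectation across $jm$ levels has norm at most 2 from $L^2$ to $L^\infty$. This holds in both directions, so by duality its norm from $L^1$ to $L^2$ is also at most 2.

Suppose $t-s\ge(2j+i)m$ with $i\ge3$. Use these two bounds on the first and last $jm$ levels, and the first consequence in between. The map $f\mapsto\mathbb E[f(X_s)\mid X_t]-\mathbb Ef$ then has norm at most $\varepsilon=2^{2-i}$ from $L^1$ to $L^\infty$. Equivalently,

$$\left|\frac{\mu_{st}(x,y)}{\mu_s(x)\mu_t(y)}-1\right|\le\varepsilon\quad\text{for all }x,y.$$

Thus $\kappa\le(1+\varepsilon)/(1-\varepsilon)$ in definition 2, and $C_{st}\le2^{2-i}$. Bounding the nearer entries by one, each row sum is at most

$$1+2\Big((2j+3)m-1+m\sum_{i\ge3}2^{2-i}\Big)<4m(j+2)\le8p(j+2).\qquad\square$$

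## 4 Beyond Scalar Weights

Because lemma 1 holds for arbitrary sequences, reestimation extends to models that have no classical hidden state.

Attach to each vertex a space of square complex matrices, of size one at the source and sink. Let edge $e$ carry a completely positive map $\rho\mapsto\sum_aK_{e,a}\rho K_{e,a}^\dagger$. The weight of a path is the composition of its maps applied to 1, and $F$ is again the sum over paths. Levels and cuts are defined as before, now using all edges. The likelihood of a string under a hidden quantum Markov model [19] is an example.

A candidate map for a variable edge has the form

$$\rho\mapsto\sum_{a,b}(\Lambda_e)_{ab}K_{e,a}\rho K_{e,b}^\dagger,\qquad\Lambda_e\succeq0,$$

where $\Lambda_e$ depends only on $\Phi'_{i(e)}$ and equals $I$ at the current parameters. If the $K_{e,a}$ span all matrices of their shape, every completely positive map has this form.

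The forward variables $\alpha_v$ are now matrices. So are the backward variables $\beta_v$, which are computed with the adjoint maps. For $e=(u,v)$, the number $\gamma_e$ is replaced by the positive semidefinite matrix

$$(\Gamma_e)_{ba}=\operatorname{Tr}\big(\beta_vK_{e,a}\alpha_uK_{e,b}^\dagger\big)/F(\Phi).$$

Call a map $N$ *$\kappa$-mixing* if $J(\alpha,\beta)=\operatorname{Tr}(\beta N(\alpha))$ is positive for all nonzero $\alpha,\beta\succeq0$ and has all cross ratios at most $\kappa^2$.

**Theorem 4** *If $F(\Phi)>0$, then with $p=L$,*

$$\sum_e\operatorname{Tr}(\Gamma_e\log\Lambda_e)\ \le\ \log\frac{F(\Phi')}{F(\Phi)}\ \le\ \sum_e\frac{\operatorname{Tr}\Gamma_e(\Lambda_e^p-I)}{p}.$$

*If the graph is a single path whose consecutive variable edges are separated by fixed $\kappa$-mixing maps, one may take $p=\kappa$. Consequently, when the terms of $Q_i$ are replaced by these traces, $\log(R(\Phi')/R(\Phi))\ge\sum_iQ_i(\Phi_i')$.*

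The proof writes the old and new maps as scalar combinations of common pieces, a device used in quantum estimation by Matsumoto [18].

**proof:** Fix $\Phi'$ and diagonalize $\Lambda_e=\sum_j\lambda_jc_jc_j^\dagger$ in an orthonormal basis. Put $\tilde K_j=\sum_a(c_j)_aK_{e,a}$. The current map is $\sum_j\tilde K_j\rho\tilde K_j^\dagger$ and the candidate is $\sum_j\lambda_j\tilde K_j\rho\tilde K_j^\dagger$.

Replace $e$ by parallel edges $(e,j)$, one for each term. Every path then has a nonnegative weight, and the change of parameters multiplies that weight by the product of the $\lambda_j$ along the path. So (1) holds with equality.

A random path uses $(e,j)$ with probability $c_j^\dagger\Gamma_ec_j$, and

$$\sum_j(c_j^\dagger\Gamma_ec_j)\,\varphi(\lambda_j)=\operatorname{Tr}\Gamma_e\varphi(\Lambda_e)$$

for any function $\varphi$, with terms of probability zero omitted. Jensen's inequality gives the lower bound. Lemma 1 and $\log y\le y-1$ give the upper bound, provided $p$ bounds the row sums of the memory matrix. The choice $p=L$ always does.

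In the case of a single path, a past $X_{\le s}$ and a future $X_{\ge t}$ of positive probability determine nonzero matrices $\alpha,\beta\succeq0$. Their joint probability is $\operatorname{Tr}(\beta T(\alpha))/F(\Phi)$, where $T$ is the composition of the current maps between the two levels. This composition contains $t-s$ mixing maps and sends nonzero semidefinite matrices to definite ones.

We use the Birkhoff-Hopf theorem for the semidefinite cone (see [13, theorem 2.5]). It says that positive maps do not expand Hilbert's projective metric, and that a map whose cross ratios have supremum $k^2$ has Lipschitz constant exactly $(k-1)/(k+1)$. So $T$ has Lipschitz constant at most $\sigma^{t-s}$, where $\sigma=(\kappa-1)/(\kappa+1)$. Applying the theorem to $T$ itself gives $C_{st}\le\sigma^{t-s}$. The row sums are then at most $\kappa$, whatever eigenbases were used.

Neither exponent depends on $\Phi'$, so the last assertion follows by subtraction as in theorem 1. $\square$

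The function $\Lambda\mapsto\operatorname{Tr}\Gamma\log\Lambda$ is concave, and trace preservation is a linear constraint on the $\Lambda_e$. For $G=1$ we therefore obtain a monotone Baum-Welch iteration for hidden quantum Markov models, with one concave maximization per parameter set.

## 5 New Perspectives on Existing Algorithms

### 5.1 Hidden Markov Models

Consider a trellis with a positive transition matrix whose largest cross ratio is $\kappa^2$, and put $\sigma=(\kappa-1)/(\kappa+1)$. The joint law of consecutive states is this matrix with its rows and columns rescaled. So their coefficient $\tau$ is at most $\sigma$, for every observation sequence and every output model.

If only the output models vary, then (8) and lemma 2 give

$$p=\kappa,\qquad q=1/\kappa.$$

Let $\gamma_t(i)$ be the posterior probability of state $i$ at time $t$, and let $r_t(i)$ be the ratio of its new to its old output weight. The log likelihood increases by at least

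$$\kappa\sum_t\log\sum_i\gamma_t(i)\,r_t(i)^{1/\kappa}.$$

This bound dominates the Baum-Welch bound and is exact when $\kappa=1$. It couples the output models, but it is concave in discrete output probabilities and needs no further forward-backward pass.

If the transitions vary too, the levels alternate between states and pairs of states. A transition level has row sum at most $1+4/(1-\sigma)=2\kappa+3$, and an output level has row sum at most $2\kappa+1$. So $p=2\kappa+3$ serves for all parameters at once and for observations of every length.

### 5.2 Conditional Random Fields

Suppose that each variable weight is a constant times a positive scalar $\theta_i$. This includes chain conditional random fields with indicator features, with or without hidden states. Let $n_i^F,n_i^G>0$ be the sums of $\gamma_e$ over the edges using $\theta_i$ in $F$ and in $G$. With a common exponent $p$, the maximizer of $Q_i$ is

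$$\overline\theta_i=\theta_i\left(n_i^F/n_i^G\right)^{1/p},$$

and theorem 1 gives

$$\log\frac{R(\overline\theta)}{R(\theta)}\ \ge\ \frac1p\sum_i\left(n_i^F\log\frac{n_i^F}{n_i^G}-n_i^F+n_i^G\right).$$

Generalized iterative scaling is the case in which $p$ is the number $L$ of factors on a path through the longest training example. On the trellis of section 5.1 one may use $p=2\kappa+3$ instead. Both the step in $\log\theta$ and the guaranteed gain are then multiplied by $L/(2\kappa+3)$, a factor that grows without bound with the length of the examples.

### 5.3 Extended Baum-Welch

Finally consider a normal output density with mean $\mu$ and identity covariance. Let $x_e$ be the observation on an edge that uses it, and put $y_e=x_e-\mu$. Summing over these edges, define

$$n^F=\sum\gamma_e^F,\quad n^G=\sum\gamma_e^G,\quad g=\sum\gamma_e^Fy_e-\sum\gamma_e^Gy_e,\quad V=\sum\gamma_e^Gy_ey_e^{\mathsf T},$$

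and let $B=\max|y_e|$. The extended Baum-Welch update with smoothing constant $D$ is $\overline\mu=\mu+g/\lambda$, where $\lambda=n^F-n^G+D$ is assumed positive.

**Corollary 1** *Let $p$ be a common upper exponent for $G$. If $D\ge n^G+p\,(2\|V\|+B|g|)$, then $Q(\overline\mu)\ge|g|^2/(2\lambda)$. Updating all means in this way therefore increases $R$, unless every $g$ vanishes.*

**proof:** Put $a=g/\lambda$, so that $\log r_e=a\cdot y_e-|a|^2/2$. Since $\lambda\ge pB|g|$, we have $|p\,a\cdot y_e|\le1$. Hence

$$r_e^p\le e^{p\,a\cdot y_e}\le1+p\,a\cdot y_e+p^2(a\cdot y_e)^2.$$

It follows that $Q(\overline\mu)\ge a\cdot g-\frac12(n^F+2p\|V\|)|a|^2$. This is at least $|g|^2/(2\lambda)$ because $\lambda\ge n^F+2p\|V\|$. Now apply theorem 1. $\square$

When $\|V\|$ is comparable to $n^G$ and $g$ is small, the required $D$ is a multiple of the denominator occupancy $n^G$. This is the form of the empirical rule of Woodland and Povey [21], with the multiplier now determined by the memory of the denominator model.
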